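# Universal consistency of the untrimmed least squares polynomial estimator for a regression function

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the least squares polynomial fitted to the whole sample, with no trimming of the regressors and no constraint on the coefficients. With one regressor and a data-driven degree, it is almost surely consistent for every distribution with a square integrable response, even when the polynomials are not dense in, or do not belong to, the $L^2$ space of the design. With $d$ regressors, the same holds if the design has $d-1$ moments, or a density in $L^s$ for some $s>1$. Two counterexamples show that neither exponent can be lowered. For power-law tails, the consistent degrees and the exact order of the risk are determined, and Stone's optimal rate is attained on every compact set.

**Keywords:** Nonparametric regression, series estimators, least squares, universal consistency, heavy tails, moment problem, convergence rates.

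## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)\in\mathbb R^d\times\mathbb R$ with $\mathbf EY^2<\infty$. Let $\mu$ be the law of $X$, and let $g(x)=\mathbf E(Y|X=x)$. Denote by $\mathcal P_q$ the space of polynomials of total degree at most $q$, and by $D_q=\binom{q+d}{d}$ its dimension. We study the estimator

$$\widehat g_q\in\arg\min_{p\in\mathcal P_q}\sum_{i=1}^n[Y_i-p(X_i)]^2,$$

where any measurable choice of minimizer is allowed. Three criteria will be used:

- the sample mean squared error: $\|\widehat g_q-g\|_n^2=\frac1n\sum_i[\widehat g_q(X_i)-g(X_i)]^2$; (1)
- the integrated squared error: $\int(\widetilde g_q-g)^2d\mu$; (2)
- the unweighted error on a compact set $K$: $\int_K(\widehat g_q-g)^2dx$. (3)

In (2), $\widetilde g_q$ is $\widehat g_q$ with its values clipped to $[-M_q,M_q]$, where $M_q=(n/(D_q+\log n))^{1/5}$. Clipping takes place after the fit. It cannot be avoided, since nonconstant polynomials need not be $\mu$-integrable.

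Universal consistency goes back to Stone [19], for local averaging. Results for series estimators are more restrictive. Newey [17] and Belloni, Chernozhukov, Chetverikov and Kato [3] treated power series on a bounded support. Hansen [10] allowed unbounded regressors under moment conditions. Lugosi and Zeger [15] obtained universal consistency for constrained fits on bounded functions whose span is dense in every $L^2(\mu)$; see also Györfi, Kohler, Krzyżak and Walk [9]. To cover normal and Cauchy regressors, Delecroix and Protopopescu [8] discarded the observations outside a growing bounded set $K_n$, chosen according to the tails of the density. Chen and Christensen [7] used a similar trimming.

These restrictions reflect a real obstacle. Under heavy tails, polynomials are not dense in $L^2(\mu)$ (Akhiezer [1]). Bun and Steinke [6] showed that they cannot even approximate a step function in $L^1(\mu)$ when the density dominates $c\exp(-|x|^\gamma)$ with $\gamma<1$, and interpreted this as a barrier for polynomial regression.

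Our aim is to show that the obstacle disappears when the degree grows fast enough with $n$. A polynomial can spend part of its degree on interpolating the remote observations and use the rest to approximate $g$. Least squares then does its own trimming, and no set $K_n$ has to be chosen. A related phenomenon is known for extremal polynomials on deterministic discrete sets, whose zeros attach to the sparse nodes (Kuijlaars and Van Assche [13]). We are not aware of earlier consistency results for $\widehat g_q$ when $g$ lies outside the closure of the polynomials.

Section 2 gives the consistency theorem, and Section 3 specializes it to one regressor. Section 4 shows that its hypotheses are sharp in higher dimensions. Section 5 gives exact rates and Section 6 concludes. The proofs are collected in an Appendix.

## 2 General consistency results

Let $U_i=Y_i-g(X_i)$. Let $\Pi_q$ be the orthogonal projection of $\mathbb R^n$ onto $\{(p(X_i))_{i\le n}:p\in\mathcal P_q\}$, with diagonal entries $h_{iq}$. Define $\widehat q$ as the smallest minimizer, over $\{q:D_q\le n\}$, of

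$$\operatorname{Crit}(q)=\frac1n\sum_i[Y_i-\widehat g_q(X_i)]^2+\frac2n\sum_ih_{iq}Y_i^2+\frac{D_q}n .\tag{4}$$

This is a conservative variant of the heteroscedastic Mallows criterion of Andrews [2]. It has no tuning parameter. We consider two alternative assumptions:

**H1** $t^{d-1}P(|X|>t)\to0$ as $t\to\infty$.

**H2** $\mu$ has a density $f\in L^s(\mathbb R^d)$ for some $s>1$.

Assumption **H1** holds whenever $\mathbf E|X|^{d-1}<\infty$, and it allows atoms and singular parts. Assumption **H2** holds for every bounded density, however heavy its tails. No assumption is made on $g$ or on the errors beyond $\mathbf EY^2<\infty$.

**Theorem 1** **a)** *Let $q=q(n)$ satisfy $q^d/n\to0$ and one of the following conditions:*

(i) *$q/\log n\to\infty$, and $nP(|X|>\varepsilon q)=o(q)$ for every $\varepsilon>0$;*

(ii) **H2** *holds, $q\ge n^\beta$ for some $\beta>0$, and $nP(|X|>q^\theta)=o(q^d)$ for some $\theta\in(0,1)$.*

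*Then:*

$$\|\widehat g_q-g\|_n\xrightarrow[n\to\infty]{a.s.}0\qquad\text{and}\qquad\int(\widetilde g_q-g)^2d\mu\xrightarrow[n\to\infty]{a.s.}0.\tag{5}$$

**b)** *If* **H1** *or* **H2** *holds, then such a sequence exists, and (5) also holds with $q=\widehat q$.*

**Proof.** See Appendix.

The clipping level tends to infinity in both parts. Hence the unclipped polynomial also converges to $g$ in $\mu$-measure, almost surely. If $\mu$ has a density bounded from below on $K$, then (5) gives consistency of $\widetilde g_q$ for criterion (3) as well.

## 3 The one-dimensional case: two examples

When $d=1$, every distribution satisfies **H1**.

**Corollary 1** *If $d=1$, then (5) holds with $q=\widehat q$ for every distribution of $(X,Y)$ with $\mathbf EY^2<\infty$. If $\mathbf E|X|^\alpha<\infty$ for some $\alpha>0$, it also holds for every sequence with $n^{1/(1+\alpha)}\le q(n)=o(n)$.*

**Proof.** Apply Theorem 1. In the second case, $nP(|X|>\varepsilon q)=o(nq^{-\alpha})=o(q)$. ■

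**Example 1: Lognormal regressor.** By Stieltjes' classical computation, $g(x)=\sin(2\pi\log x)$ is orthogonal in $L^2(\mu)$ to every polynomial. For each fixed degree, $\widehat g_q$ therefore converges to zero. With a growing degree, it nevertheless converges to $g$.

**Example 2: Cauchy regressor.** Here the only integrable polynomials are the constants. The estimator is still consistent, provided that the degree is large enough.

The admissible degrees are given below. Necessity in the second column comes from Theorem 3.

| $X$ standard lognormal | $X$ Cauchy |
|---|---|
| $e^{a\sqrt{\log n}}\le q(n)=o(n)$, with $a>\sqrt2$ | $q(n)/\sqrt n\to\infty$ and $q(n)=o(n)$ |
| sufficient | necessary and sufficient |

## 4 The multidimensional case: two counterexamples

For the negative results and the rates, we use the simplest errors:

**H3** The $U_i$ are $N(0,1)$ and independent of the regressors.

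We also use the bounded risk

$$\mathcal R_n(q,g)=\mathbf E\int\min\{1,(\widehat g_q-g)^2\}\,d\mu .$$

It tends to zero exactly when the error at a new design point tends to zero in probability. If $|g|\le1$, it is within a factor 9 of the mean integrated squared error of $\widehat g_q$ clipped to $[-2,2]$.

**Theorem 2** *Let $d\ge2$ and assume* **H3***. There are a design $\mu$, a function $g(x)=\sin(\omega x_1)$ and a constant $c>0$ such that*

$$\limsup_{n\to\infty}P\Big(\inf_{q\ge0}\|\widehat g_q-g\|_n\ge c\Big)=1,\qquad\limsup_{n\to\infty}\ \min_{D_q\le n/4}\mathcal R_n(q,g)>0.$$

*The design can be chosen:*

**a)** *with $P(|X|>t)=\mathcal O(t^{1-d})$; or*

**b)** *absolutely continuous.*

**Proof.** See Appendix.

Thus the limit in **H1** cannot be replaced by boundedness, and $s=1$ is not allowed in **H2**. The first conclusion rules out even an oracle choice of the degree. In particular, polynomial regression can be made universally consistent if and only if $d=1$.

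## 5 Convergence rates

We now assume power-law tails of index $\alpha>0$:

**H4** $\mu$ has a density with $0<c_0\le(1+|x|)^{d+\alpha}f(x)\le C_0$.

Let $\Sigma^m$, $m>0$, be the unit ball of the Hölder space $C^m(\mathbb R^d)$. Its elements are bounded by 1. The behavior of the estimator is governed by the *effective degree*

$$\tau=q\,(q^d/n)^{1/\alpha}.\tag{6}$$

**Theorem 3** *Assume* **H3** *and* **H4***, and let $q\ge1$ with $D_q\le n$.*

**a)** *For large $n$, uniformly in $q$,*

$$\sup_{g\in\Sigma^m}\mathbf E\|\widehat g_q-g\|_n^2\ \asymp\ \sup_{g\in\Sigma^m}\mathcal R_n(q,g)\ \asymp\ (1+\tau)^{-2m}+\frac{q^d}n .$$

*The minimum over $q$ is therefore of exact order $n^{-1/(1+\frac d{2m}+\frac d\alpha)}$.*

**b)** *Either risk tends to zero for every $g\in L^2(\mu)$ if and only if*

$$q(n)/n^{1/(d+\alpha)}\to\infty\quad\text{and}\quad q(n)/n^{1/d}\to0.$$

**c)** *If $g\in\Sigma^m$, $m>d/2$, and $q$ is chosen so that $\tau\asymp n^{1/(2m+d)}$, then for every compact set $K$,*

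$$\int_K(\widehat g_q-g)^2dx=\mathcal O_P\big(n^{-\frac{2m}{2m+d}}\big).$$

**Proof.** See Appendix.

The global rate in a) is slower than Stone's rate [20], which kernel estimators can retain under suitable moment conditions (Kohler, Krzyżak and Walk [11]). Part c) shows that the loss comes from the tails. With a larger degree, the unclipped polynomial attains Stone's rate on all compact sets. For a Cauchy regressor, $\tau=q^2/n$, and the two optimal degrees are of order $n^{(2m+1)/(4m+1)}$ and $n^{(m+1)/(2m+1)}$.

## 6 Conclusion

Polynomial regression needs neither trimming nor density of the polynomials in $L^2(\mu)$. It is universally consistent on the line. In higher dimensions, it is consistent under either of two conditions, each with a sharp exponent. Heavy tails impose a lower bound on the degree, in addition to the familiar upper bound.

We have not treated the sup-norm, or the rate of convergence of the data-driven estimator.

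## 7 Appendix

Let $B_R$ be the closed centered ball of radius $R$, and let $|E|$ denote Lebesgue measure. The positive constants $c,C$ may change from line to line. "With high probability" means with probability $1-\mathcal O(n^{-2})$.

Functions are identified with their vectors of sample values. Put $b_q=(I-\Pi_q)g$. Then

$$\|\widehat g_q-g\|_n^2=\|b_q\|_n^2+\|\Pi_qU\|_n^2,\qquad\|b_q\|_n=\min_{p\in\mathcal P_q}\|g-p\|_n.\tag{7}$$

We use standard concentration inequalities [4, 18, 21] and four classical facts.

**(F1)** (Jackson) If $g\in\Sigma^m$ and $R,k\ge1$, some $p\in\mathcal P_k$ satisfies $\sup_{B_R}|g-p|\le\min\{1,C(R/k)^m\}$.

**(F2)** (Bernstein) Let $p$ be univariate, of degree at most $k$, and bounded by 1 on $[-1,1]$. Then $|p(z)|\le e^{k|z|}$ on $\mathbb C$, and $|p(z)|\le(3|z|)^k$ for $|z|\ge1$.

**(F3)** (Remez inequality [5]) If $K\subset\mathbb R^d$ is a convex body, $E\subset K$ is measurable and $p\in\mathcal P_k$, then $\sup_K|p|\le(4d|K|/|E|)^k\sup_E|p|$.

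**(F4)** (Vapnik–Chervonenkis inequality [4]) Consider a fixed Boolean combination of sets $\{p_j>\varphi_j\}$, where the functions $\varphi_j$ are fixed and the $p_j$ range over a $D$-dimensional vector space. For $N$ i.i.d. points, with probability at least $1-e^{-t}$, the empirical and true probabilities of all these sets differ by at most $C\sqrt{(D+t)/N}$.

**Lemma 1** *Let $a_q\in\mathbb R^n$, $q\le n$, depend only on the regressors, with $\|a_q\|_n\le\|g\|_n$. Almost surely:*

**a)** $\max_{q\le n}\big|\|\Pi_qU\|_n^2-\frac1n\sum_ih_{iq}U_i^2\big|\to0$ *and* $\max_{q\le n}\big|\frac1n\sum_ia_{iq}U_i\big|\to0$;

**b)** $\frac1n\sum_ih_{iq}\big(U_i^2+g(X_i)^2\big)\to0$ *whenever $D_q/n\to0$.*

**Proof.** a) The matrix $\Pi_q-\operatorname{diag}\Pi_q$ has zero diagonal and operator norm at most 1. For bounded errors, condition on the regressors. The Hanson–Wright and Hoeffding inequalities then give deviation probabilities at most $2e^{-cn}$ for each $q$, on the event $\|g\|_n^2\le\mathbf EY^2+1$. This proves the claim for bounded errors.

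In general, put $U_i'=U_i\mathbf 1_{|U_i|\le M}-\mathbf E(U_i\mathbf 1_{|U_i|\le M}|X_i)$. Replacing $U$ by $U'$ changes either quantity by at most $\|U-U'\|_n(\|U\|_n+\|U'\|_n+\|g\|_n)$. The almost sure limit of this bound tends to zero as $M\to\infty$.

b) Put $Z_i=U_i^2+g(X_i)^2$. Since $0\le h_{iq}\le1$ and $\sum_ih_{iq}\le D_q$, the quantity is at most $MD_q/n+\frac1n\sum_iZ_i\mathbf 1_{Z_i>M}$. Let $n\to\infty$, then $M\to\infty$. ■

**Lemma 2** *Given points $x_1,\dots,x_N\notin B_R$ and an integer $l\ge0$, there is $\chi\in\mathcal P_{4N+2l}$ vanishing at these points, with $0\le\chi\le1$ on $B_R$ and $\chi\ge1-2^{-l}$ on $B_{R/2}$.*

**Proof.** Put $u_a=|x|^2/|x_a|^2$ and

$$\chi(x)=\sum_{j_1+\dots+j_N\le N+l}\ \prod_{a=1}^N(1-u_a)u_a^{j_a}.$$

For $x\in B_R$, this equals $P(\sum_aG_a\le N+l)$, where the $G_a$ are independent with $P(G_a=j)=(1-u_a)u_a^j$. On $B_{R/2}$ we have $u_a\le1/4$, so $\mathbf E2^{G_a}\le3/2$. Hence $1-\chi\le2^{-N-l}(3/2)^N$. ■

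We also need a second construction. Let $R<R'$. Suppose that for each $X_a\notin B_{R'}$, a polynomial $L_a$ equals 1 at $X_a$ and vanishes at every other sample point outside $B_R$. Given a polynomial $p_0$, set

$$p(x)=p_0(x)+\sum_{|X_a|>R'}(g-p_0)(X_a)\,L_a(x)\Big(\frac{|x|}{|X_a|}\Big)^{2l}.\tag{8}$$

Then $p=g$ at the sample points outside $B_{R'}$, and $p=p_0$ at those in $B_{R'}\setminus B_R$. The sum therefore has to be bounded only on $B_R$.

**Proof of Theorem 1.**

a) Lemma 1 gives $\|\Pi_qU\|_n\to0$. We next prove $\|b_q\|_n\to0$. By density in $L^2(\mu)$, scaling and the strong law, we may assume for this step that $g\in\Sigma^1$ has compact support.

Under (i), take $R=\varepsilon q$. By Chernoff's bound, almost surely for large $n$, at most $q/16$ sample points lie outside $B_R$. Take $\chi$ from Lemma 2 with $l=\lfloor q/8\rfloor$, and take $p_0\in\mathcal P_{\lfloor q/2\rfloor}$ from (F1). Then $\chi p_0\in\mathcal P_q$. Once $B_{R/2}$ contains the support of $g$, we have $|\chi p_0-g|\le C\varepsilon+2^{-l}$ at every sample point. Let $\varepsilon\to0$.

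Under (ii), take $R=q^\theta$, $R'=q^{(1+\theta)/2}$ and $k=\lfloor\varepsilon q\rfloor$, with $\varepsilon$ fixed below. With high probability, fewer than $D_k$ points lie outside $B_R$.

For each $a$, use only the other observations to choose $F_a\in\mathcal P_k$ with $\sup_{B_1}|F_a|=1$. Require it to vanish at those outside $B_R$ whenever there are fewer than $D_k$ of them. By (F3),

$$|\{x\in B_\rho:|F_a(x)|\le t^k\}|\le4dt|B_\rho|\qquad(\rho\ge1).$$

Summing over dyadic shells shows that, for $A>d$, the set $\{|x|>R':|F_a(x)|\le|x|^{-Ak}\}$ has measure at most $CR'^{\,d-A}$. By Hölder's inequality and **H2**, its $\mu$-measure is $\mathcal O(n^{-3})$ for a suitable $A$ independent of $\varepsilon$. Since $X_a$ is independent of $F_a$, with high probability no $X_a$ lies in its own exceptional set.

For $|X_a|>R'$, put $L_a=F_a/F_a(X_a)$. Take $p_0\in\mathcal P_k$ from (F1) on $B_{R'}$. Applying (F2) along lines through the origin gives, for large $n$,

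$$\sup_{B_R}|L_a|\le|X_a|^{(A+1)k},\qquad|(g-p_0)(X_a)|\le3|X_a|^k.$$

Moreover, $R/|X_a|\le|X_a|^{-\kappa}$ with $\kappa=(1-\theta)/(1+\theta)$. Choose $l=\lceil(A+3)k/(2\kappa)\rceil$. The sum in (8) is then at most $3nR'^{-k}$ on $B_R$, and $\deg p\le k+2l\le q$ if $\varepsilon$ is small. Thus $\|b_q\|_n\le CR'/k+3nR'^{-k}\to0$. This proves the first limit in (5).

For the second limit, return to a general $g$, and let $g_M$ be $g$ clipped to $[-M,M]$. If $M_q\ge M$, then $\|\widetilde g_q-g_M\|_n\le\|\widehat g_q-g_M\|_n$. The sets $\{|\widetilde g_q-g_M|>u\}$ are of the type considered in (F4). Use $t=3\log n$ there and integrate over $u\in[0,2M_q]$. With high probability, simultaneously for all $q\le n$ with $M_q\ge M$,

$$\int(\widetilde g_q-g_M)^2d\mu\le\|\widehat g_q-g_M\|_n^2+CM_q^{-1/2}.\tag{9}$$

Let $n\to\infty$, then $M\to\infty$.

b) Put $t_n=n^{1/(4d)}$. Let $w_n=\sup_{t\ge t_n}t^{d-1}P(|X|>t)$ under **H1**, and $w_n=P(|X|>t_n)$ under **H2**. The sequence $q(n)=\lceil(\sqrt n+n\sqrt{w_n})^{1/d}\rceil$ satisfies (i) in the first case, and (ii) with $\theta=1/2$ in the second.

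The residual term in (4) equals $\|U\|_n^2+\|b_q\|_n^2-\|\Pi_qU\|_n^2+\frac2n\sum_ib_{iq}U_i$. By Lemma 1 a), almost surely and uniformly in $q\le n$,

$$\operatorname{Crit}(q)-\|U\|_n^2=\|\widehat g_q-g\|_n^2+\frac2n\sum_ih_{iq}g(X_i)^2+\frac{D_q}n+o(1).$$

The right side tends to zero at $q(n)$, by part a) and Lemma 1 b). Hence $\|\widehat g_{\widehat q}-g\|_n\to0$ and $D_{\widehat q}/n\to0$. Inequality (9) completes the proof. ■

The next lemma explains the effective degree (6). Its one-variable step uses the logarithmic integral method of M. Riesz and Koosis [12]. Write $p^{[k]}$ for the Taylor polynomial of $p$ of degree $k$ at the origin.

**Lemma 3** *Suppose that $\mu(dx)\ge c_0(1+|x|)^{-d-\alpha}dx$, and fix $\rho\ge1$. For each $q\ge1$, with high probability,*

$$\sup_{B_\rho}|p-p^{[k]}|\le e^{-k}\|p\|_n\quad\text{for all }p\in\mathcal P_q\text{ and all }k\ge C(1+\tau).$$

**Proof.** We may assume $\|p\|_n\le1$. We may also assume $q\ge n^{1/(d+\alpha)}$, since raising $q$ to this level keeps $\tau$ bounded. Let $\lambda$ be a small constant. If $\lambda q/\tau<1$, then $k\ge q$ and there is nothing to prove. Otherwise, let $R=2^J$ be the largest power of two not exceeding $\lambda q/\tau$.

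Thin the sample so that the retained points have the sub-probability density $c_0(1+|x|)^{-d-\alpha}$. Put $A_0=B_1$ and $A_j=B_{2^j}\setminus B_{2^{j-1}}$. With high probability, each $A_j$, $j\le J$, contains at least

$$cn2^{-j\alpha}\ge c\lambda^{-\alpha}2^{(J-j)\alpha}q^d$$

retained points. Their law is comparable to the uniform law on $A_j$.

Let $E=\{x\in B_R:|p(x)|>M(1+|x|)^\alpha\}$. At most $CnM^{-2}2^{-2j\alpha}$ points lie in $E\cap A_j$. By (F4) with $t=q^d$, simultaneously for all $p$ and $j$,

$$\beta_j:=\frac{|E\cap A_j|}{|A_j|}\le CM^{-2}2^{-j\alpha}+C\lambda^{\alpha/2}2^{-(J-j)\alpha/2}.$$

For a unit vector $v$, put $E_v=\{t:tv\in E\}$. The average over $v$ of $\int_{E_v}dt/(1+|t|)$ is at most $C\beta_0^{1/d}+C\sum_{j\ge1}\beta_j$. Given $\varepsilon\le1/2$, choose $M$ and $\lambda$ so that this integral is at most $\varepsilon$ for at least half of the directions.

Fix such a direction. Put $u(t)=p(tv)$ and $I=\int_{\mathbb R}\log^+|u(t)|\,dt/(1+t^2)$, which is finite. Then

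$$\log|u(z)|\le C_*I(1+|z|),\qquad z\in\mathbb C,\tag{10}$$

with an absolute constant $C_*$. To see this, bound $\log|u|$ in each half-plane by the Poisson integral of $\log^+|u|$. Then average over the disc with center $z$ and radius $r=1+|z|$. The averaged kernel is at most $Cr/(r^2+t^2)$.

We split $I$ into three parts.

- The set $[-R,R]\setminus E_v$ contributes at most a constant.
- By (10), $E_v$ contributes at most $2C_*\varepsilon I$, which is at most $I/2$ for small $\varepsilon$.
- Since $|E_v|\le R$, (F3) gives $|u(t)|\le M(1+R)^\alpha(8|t|/R)^q$ for $|t|\ge R$. This range contributes at most $C(1+q/R)$.

Thus $\log|u(z)|\le\kappa(1+|z|)$, with $\kappa=C(1+\tau)$.

Let $p_l$ be the homogeneous part of $p$ of degree $l\ge\kappa$. Cauchy's estimate on $|z|=l/\kappa$ gives $|p_l(v)|\le(e^2\kappa/l)^l$. This bound therefore holds on half of $B_1$, and (F3) yields $\sup_{B_\rho}|p_l|\le(8de^2\kappa\rho/l)^l$. Sum over $l>k\ge8de^4\kappa\rho$. ■

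**Lemma 4** *Under the assumption of Lemma 3, let $k\ge C(1+\tau)$, $k^d\le cn$, $4e^{-k}\le a\le1$ and $g(x)=a\sin(4\pi kx_1)$. With high probability, every $p\in\mathcal P_q$ with $\|p\|_n\le1$ satisfies $|p-g|\ge a/4$ at $cn$ or more sample points.*

**Proof.** Each segment of $[0,1]^d$ parallel to the first axis contains $2k$ periods of $g$. A polynomial of degree $k$ has no sign change on at least $k$ of them. It therefore differs from $g$ by at least $a/2$ on one sixth of the cube. By (F4), this happens at $cn$ sample points of the cube, simultaneously for all elements of $\mathcal P_k$. Apply this to $p^{[k]}$ and use Lemma 3. ■

Lemmas 3 and 4 use only the retained points, so they also apply to a component of a mixture. The next lemma is a leave-one-out argument of the kind used by Mourtada, Vaškevičius and Zhivotovskiy [16].

**Lemma 5** *Assume* **H3***. Let $b$ and $h$ be the last coordinate of $b_q$ and the last diagonal entry of $\Pi_q$, for a sample of size $n+1$. Let $\pi_n$ be the probability that the first $n$ points fail to determine the elements of $\mathcal P_q$. Then*

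$$c\,\mathbf E[\min(1,b^2)+h]-\pi_n\le\mathcal R_n(q,g)\le4\,\mathbf E[b^2+h]+\pi_n .$$

**Proof.** When the first $n$ points are determining, the leave-one-out residual is the ordinary residual divided by $1-h$. Given the regressors, $\widehat g_q(X_{n+1})-g(X_{n+1})$ is therefore normal, with mean $-b/(1-h)$ and variance $h/(1-h)$. For the upper bound, separate the event $h>1/2$. For the lower bound, use $\mathbf E\min(1,Z^2)\ge c\min(1,\mathbf EZ^2)$, valid for every normal variable $Z$. ■

Two more lemmas are needed for the absolutely continuous counterexample. Put $\Delta_r=\{z\in\mathbb C^2:|z_1|,|z_2|\le r\}$.

**Lemma 6** *For every small $r>0$, there is a family $\mathcal S_r$ of at most $r^{-1/2}$ invertible real affine maps of the plane such that, for every polynomial $p$,*

$$\max_{\Delta_r}|p|\le\max_{S\in\mathcal S_r}\ \max_{\Delta_{r^{10}}}|p\circ S|.$$

*Each map either sends $[-1,1]^2$ into itself or is one of 33 "thin" maps*

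$$S(u)=(\ell u_1,\ \theta\ell u_1+\eta u_2),\qquad\ell=2r^{-10},\quad|\theta|\le1,\quad0<\eta\le\exp(-r^{-0.3}).$$

**Proof.** Let $k$ be the largest even integer not exceeding $r^{-1/3}$. Put $\theta_j=j/33$ and

$$T(z_1)=\cos(k\arccos2z_1),\qquad F(z)=\prod_{j=1}^{33}(z_2-\theta_jz_1).$$

Let $z^0\in\Delta_r$. Then $1/2\le|T(z_1^0)|\le2$, and $w=F(z^0)T(z_1^0)$ satisfies $|w|\le Cr^{33}$. Apply the maximum principle on the complex curve $F(z)T(z_1)=w$, over the compact part where $r^{11}\le|T(z_1)|\le2^k$. It gives a point $z$ of the curve with $|p(z)|\ge|p(z^0)|$, at which $|T(z_1)|$ takes one of the two extreme values.

Suppose that $|T(z_1)|=r^{11}$. Then $z_1$ is within $Cr^{11}$ of a zero $\zeta$ of $T$, and $1/(2k)\le|\zeta|\le1/2$. The numbers $\theta_jz_1$ are thus $c/k$ apart. The one nearest to $z_2$ satisfies $|z_2-\theta_jz_1|\le Cr^{22}k^{32}\le Cr^{11}$. Hence $z\in S(\Delta_{r^{10}})$ for $S(u)=(\zeta,\theta_j\zeta)+u/2$.

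Suppose that $|T(z_1)|=2^k$. Then $|z_1|\le2$, and $|z_2-\theta_jz_1|\le2^{-k/33}$ for some $j$. Hence $z\in S(\Delta_{r^{10}})$ for the thin map with $\theta=\theta_j$ and $\eta=r^{-10}2^{-k/33}$.

In all, there are $33(k+1)\le r^{-1/2}$ maps. ■

**Lemma 7** *Let $\nu$ be the product arcsine law on $[-1,1]^d$. Fix $\varepsilon\in(0,1]$ and draw at least $C_d\varepsilon q^d$ independent points from $\nu$, where $C_d$ is a large constant depending only on $d$. With probability tending to one as $q\to\infty$, every polynomial $P$ of degree at most $\varepsilon q$ in $u_2$, and at most $q$ in each other variable, satisfies*

$$\sup_{[-1,1]^d}|P|\le e^{C\sqrt q}\max_{\rm points}|P|.$$

**Proof.** Substitute $u_i=\cos(y_i/k_i)$, with $k_2=\varepsilon q$ and $k_i=q$ otherwise. The points become uniform on $\prod_i[0,\pi k_i]$. By Bernstein's inequality, all partial derivatives in $y$ are bounded by $M=\sup|P|$.

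Cover this box by cubes of side $\sqrt q$ contained in it. On each cube, the Taylor polynomial in $y$ of degree $l=\lceil16ed^2\sqrt q\rceil$ has error at most $(16d)^{-l}M$.

With probability tending to one, each cube contains a large multiple of $D_l$ points. By (F4), every element of $\mathcal P_l$ is then bounded in modulus, on half of the cube, by its maximum modulus at these points. Applying (F3) on a cube where $M$ is attained gives $M\le(8d)^l\max_{\rm points}|P|+2^{1-l}M$. ■

**Proof of Theorem 2.**

Both designs will have an absolutely continuous part of mass at least $1/2$. Put $q^*=\lfloor\delta n^{1/d}\rfloor$. It suffices to find $\delta>0$ such that the following holds with probability tending to one along a sequence of sample sizes:

$(*)$ every $p\in\mathcal P_{q^*}$ with $\|p\|_n\le1$ satisfies $|p-g|\ge c$ at $cn$ or more sample points.

Indeed, for $q\le q^*$, property $(*)$ applies to $\Pi_qg$ and bounds $\|b_q\|_n$ from below. For $q\ge q^*$, we have $\|\Pi_qU\|_n\ge\|\Pi_{q^*}U\|_n$, and the rank of $\Pi_{q^*}$ is at least $\min(D_{q^*},n/4)\ge cn$ with high probability. The first conclusion follows from (7). The second follows from Lemma 5 and exchangeability, since $\pi_n\to0$ uniformly for $D_q\le n/4$.

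a) Let $\mu$ be the equal mixture of the uniform law on $[0,1]^d$ and the law on the first axis with density proportional to $(1+|t|)^{-d}$. Take $\delta=1$. Apply Lemma 4 on the axis, in dimension one and with $\alpha=d-1$. The effective degree there is $q^*(q^*/n)^{1/(d-1)}\le1$. Thus $(*)$ holds for $g(x)=\sin(4\pi kx_1)$, with a fixed large $k$.

b) Write $q=q^*$ and $x''=(x_3,\dots,x_d)$. Planar maps act on the first two coordinates. Call $p\in\mathcal P_q$ *normalized* if $\|p\|_n\le1$.

*Step 1: the first component.* Fix a small $r_0$ and put $r_{i+1}=r_i^{10}$. Consider the compositions $W=S_0\circ\dots\circ S_i$ with $S_j\in\mathcal S_{r_j}$. Let $\mu_0$ be the probability measure proportional to

$$\nu+\sum_{i\ge0}r_i^{1/4}\sum_{W:\ S_i\text{ thin}}\nu\circ W^{-1}.$$

The inner sum has at most $33\prod_{j<i}r_j^{-1/2}\le33r_i^{-1/18}$ terms. The total mass is therefore finite, and $\mu_0$ is absolutely continuous.

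Let $\mu\ge\mu_0/2$, and let $\delta$ be small. We claim that for each fixed $W$, with probability tending to one, all normalized $p$ satisfy

$$\sup_{[-1,1]^d}|p\circ W|\le e^{C_W\sqrt q}.\tag{11}$$

For the identity map, this is Lemma 7, because $|p(X_i)|\le\sqrt n$. Appending a map that sends the square into itself preserves (11).

Now let $P=p\circ W$ satisfy (11), and append a thin map $S\in\mathcal S_r$. Put $\varepsilon=r^{1/4}$ and expand

$$P(\ell u_1,\theta\ell u_1+v,u'')=\sum_jv^jP_j(u_1,u'').$$

By (F2) and Cauchy's estimate, $|P_j|\le e^{C_W\sqrt q}(6\ell)^{2q}$ on the cube. Since $\varepsilon\log(1/\eta)\ge r^{-0.05}\ge3\log(6\ell)$, the terms with $j>\varepsilon q$ contribute at most 1 when $v=\eta u_2$ and $q$ is large.

The component $\nu\circ(W\circ S)^{-1}$ supplies, with high probability, at least $c\varepsilon n\ge c\delta^{-d}\varepsilon q^d$ points, where $c$ does not depend on $W$ or $S$. Lemma 7 therefore applies to the sum of the remaining terms, with one choice of $\delta$ for all compositions. This proves (11) by induction.

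Iterate Lemma 6 a fixed number $i$ of times and use (F2). We obtain $|p|\le\exp(2r_iq+C_i\sqrt q)$ on $\Delta_{r_0}\times[-1,1]^{d-2}$. Consequently, for every $\gamma>0$, all normalized $p$ satisfy

$$|p|\le e^{\gamma q}\quad\text{on }[-1,1]^d\ \cup\ \big(\Delta_{r_0}\times[-1,1]^{d-2}\big)\tag{12}$$

with probability tending to one, uniformly over $\mu\ge\mu_0/2$.

*Step 2: the other components.* We take $\mu=\mu_0/2+\sum_{j\ge1}2^{-j-1}\mu_j$, with $\mu_j$ defined as follows. Choose $\gamma$ so small that $N=\lceil2\gamma q\rceil$ satisfies $2^{-j-1}n/N\ge2(q+1)^{d-1}$ for large $n$. Then fix a large $n=n_j$ with $\gamma q\ge j$, and distinct points $y_1,\dots,y_N\in[-r_0/4,r_0/4]$. Let $\mu_j$ be the law of

$$(\Lambda u_1,\ y_l+\xi u_2,\ u''),$$

where $l$ is uniform on $\{1,\dots,N\}$ and $u$ is independent and uniform on $[-1,1]^d$. The positive numbers $\Lambda$ and $\xi$ are chosen last.

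If $n_j$ is large enough, then with probability at least $1-1/j$, (12) holds and each index $l$ receives at least $(q+1)^{d-1}$ points. Their coordinates $(u_1,u'')$ almost surely determine the polynomials of degree $q$ in $d-1$ variables. Outside a further event of probability $1/j$, the supremum of any such polynomial on $[-1,1]^{d-1}$ is thus at most $B$ times its maximum at these points, for every $l$. The constant $B$ does not depend on $\Lambda$ or $\xi$.

Given $\Lambda$, choose $\xi$ so small that replacing $y_l+\xi u_2$ by $y_l$ changes by at most 1 the value of any $p\in\mathcal P_q$ satisfying (12). Then every normalized $p$ satisfies $|p(x_1,y_l,x'')|\le B(\sqrt n+1)$ for $|x_1|\le\Lambda$ and $x''\in[-1,1]^{d-2}$.

For $|x_1|\le r_0$, put $\varphi(z)=p(x_1,z,x'')-p(0,z,x'')$. Markov's inequality for derivatives and (12) give

$$|\varphi(y_l)|\le q^2B(\sqrt n+1)/\Lambda,\qquad\max_{|z|\le r_0}|\varphi(z)|\le2e^{\gamma q}.$$

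Subtract from $\varphi$ its Lagrange interpolant at the $y_l$, which tends uniformly to zero as $\Lambda\to\infty$. Divide the difference by the Blaschke product of the disc $|z|<r_0$ with zeros $y_l$. This product is at most $2^{-N}$ in modulus on $[-r_0/4,r_0/4]$. For large $\Lambda$, the maximum principle gives $|\varphi|\le3e^{\gamma q}2^{-N}\le3(e/4)^j$ on that interval.

Thus, on $Q=[-r_0/4,r_0/4]^2\times[-1,1]^{d-2}$, every normalized $p$ is within $3(e/4)^j$ of a polynomial that does not depend on $x_1$. Any such polynomial differs from $g(x)=\sin x_1$ by a fixed amount on half of $Q$. These polynomials form a space of dimension $\mathcal O(q^{d-1})=o(n)$, and $\mu\ge c\,dx$ on $Q$. Hence (F4) gives $(*)$ along $(n_j)$. ■

For the upper bounds in Theorem 3, we need sharper polynomials $L_a$. Let $\sigma$ be the uniform law on the sphere $\mathbb S^d\subset\mathbb R^{d+1}$. The homogeneous polynomials of degree $k$ form a subspace of $L^2(\sigma)$ of dimension $D_k$. For a finite set $Z\subset\mathbb S^d$, let $(\phi_i)$ be an orthonormal basis of those vanishing on $Z$. Put $\Phi_Z=D_k^{-1}\sum_i\phi_i^2$, a normalized partial Bergman kernel.

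**Lemma 8** *We have $0\le\Phi_Z\le1$ on the sphere. If $Z$ consists of at most $D_k/4$ independent uniform points, then for every $\omega\in\mathbb S^d$,*

$$P\big(\Phi_Z(\omega)<e^{-k}\big)\le C\exp(-ck^{1/4}).$$

**Proof.** By rotation invariance, $\Phi_\emptyset=1$. Adding a point subtracts a nonnegative function of integral at most $1/D_k$. This proves the first assertion and gives $\mathbf E\Phi_Z(\omega)\ge3/4$.

Let $A$ be a cap of radius $\rho=k^{-1/4}$. Changing one point changes $\int_A\Phi_Zd\sigma$ by at most $1/D_k$. By the bounded differences inequality, some $\omega_1\in A$ has $\Phi_Z(\omega_1)\ge1/2$, except with probability at most $\exp(-\sigma(A)^2D_k/2)\le\exp(-ck^{d/2})$.

On each great circle through $\omega_1$, the function $\Phi_Z$ is a trigonometric polynomial $t$ with $t(0)\ge1/2$ and $|t(z)|\le e^{2k|z|}$. We use Cartan's estimate [14, Ch. I, Theorem 11]: if $F$ is entire, $F(0)=1$ and $0<\eta<1$, then

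$$\log|F(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|w|\le2eR}|F(w)|$$

for $|z|\le R$, outside discs of total radius at most $4\eta R$.

Take $F=t/t(0)$, $R=2\rho$ and $\eta=\exp(-ck^{1/4})$, with $c$ small. Then $t\ge e^{-k}$ on $[-2\rho,2\rho]$, outside a set of length at most $16\eta\rho$. In polar coordinates, this gives $\sigma(A\cap\{\Phi_Z<e^{-k}\})\le C\eta\,\sigma(A)$. Take expectations and use rotation invariance. ■

**Lemma 9** *Assume* **H4***, and let $n^{1/(d+\alpha)}\le q\le n^{1/d}$. With high probability, $\|b_q\|_n\le C\tau^{-m}$ for every $g\in\Sigma^m$.*

**Proof.** Put $k=\lfloor\varepsilon q\rfloor$ and $R=(n/k^d)^{1/\alpha}$, with $\varepsilon$ small. Then $R\ge\varepsilon^{-d/\alpha}$ and $k\ge n^c$. We first construct, for each $X_a\notin B_R$, a polynomial $L_a$ as in (8) with

$$\deg L_a\le C_1k,\qquad\sup_{B_R}|L_a|\le e^{C_1k},\tag{13}$$

where $C_1$ does not depend on $\varepsilon$.

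Put $R_j=2^jR$. Consider the shells $R_j<|x|\le2R_j$ for which $k^d2^{-j\alpha}\ge\sqrt k$. On such a shell, $f\le\pi_jf_j$, where $\pi_j=CR_j^{-\alpha}\le1$ and $f_j$ is the $d$-variate Cauchy density with scale $R_j$. By adding fictitious points, we can therefore embed the sample points of the shell, other than $X_a$, in a set of $\operatorname{Bin}(n-1,\pi_j)$ independent points with density $f_j$. This set is independent of $X_a$.

The map $x\mapsto(1,x/R_j)/|(1,x/R_j)|$ sends $f_j$ to the uniform law on a hemisphere. Signs do not affect the vanishing of a homogeneous polynomial. Thus Lemma 8 applies to the image set $Z$, with degree $k_j=\lceil Ck2^{-j\alpha/d}\rceil$.

The polynomial $\Phi_Z(1,x/R_j)$ has degree at most $2k_j$ and vanishes at the other sample points of the shell. It is at most $2^{k_j}$ on $B_R$, and at least $e^{-k_j}$ at $X_a$. With high probability, this holds for all $a$ and $j$. Moreover, $\sum_jk_j\le Ck$.

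With high probability, at most $C\sqrt k$ sample points lie beyond these shells. For each such $X_b\ne X_a$, use the factor $|x-X_b|^2/|X_b|^2$. It is at most 4 on $B_R$. Since $f(x)\le C|x|^{-d}$, it is at least $n^{-8}$ at $X_a$, except with probability $\mathcal O(n^{-4})$. Multiplying all the factors and normalizing at $X_a$ proves (13).

Now use (8) with $R'=AR$, $l=k$, and $p_0\in\mathcal P_k$ given by (F1) on $B_{R'}$. By (F2), each term of the sum is bounded on $B_R$ by

$$3\Big(\frac{3|X_a|}{AR}\Big)^ke^{C_1k}\Big(\frac R{|X_a|}\Big)^{2k}\le3\Big(\frac{3e^{C_1}}{A^2}\Big)^k\le3e^{-k},$$

if $A$ is large. For small $\varepsilon$, the degree is at most $(C_1+2)k\le q$. Hence $\|b_q\|_n\le C(AR/k)^m+3ne^{-k}\le C\tau^{-m}$. ■

**Proof of Theorem 3.**

a) The design matrix has full rank almost surely, so $\mathbf E\|\Pi_qU\|_n^2=D_q/n\asymp q^d/n$. The upper bounds follow from (7) and Lemmas 5 and 9. Outside the range of Lemma 9, the bound $\|b_q\|_n\le1$ suffices.

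For the lower bounds, the variance term suffices unless $q^d/n$ is small. In that case, apply Lemma 4 to $\Pi_qg$, with $k=\lceil C(1+\tau)\rceil$ and $a=ck^{-m}$, so that $g\in\Sigma^m$. This gives $\mathbf E\min(1,b_{1q}^2)\ge c(1+\tau)^{-2m}$. Conclude with (7) and Lemma 5.

b) The two conditions say that $\tau\to\infty$ and $q^d/n\to0$. Sufficiency follows by approximating $g$ in $L^2(\mu)$ by multiples of elements of $\Sigma^1$, and using (7) and Lemmas 5 and 9. The variance term makes $q^d/n\to0$ necessary. If $\tau$ is bounded along a subsequence, Lemma 4 with fixed $k$ and $a=1$ gives a single function $g$ for which neither risk tends to zero.

c) We may take $K$ to be a cube. Let $k=\lceil C(1+\tau)\rceil$ be as in Lemma 3, with $K\subset B_\rho$. The Legendre basis of $\mathcal P_k$ on $K$ has sum of squares at most $Ck^{2d}$. Since $m>d/2$, we have $k^{2d}\log n=o(n)$. The matrix Chernoff inequality [21] then gives, with high probability,

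$$\|P\|_{L^2(K)}\le C\|P\mathbf 1_K\|_n\qquad\text{for all }P\in\mathcal P_k.\tag{14}$$

Work on the event where (14) and the conclusions of Lemmas 3 and 9 hold.

Let $p$ be the polynomial with sample values $\Pi_qg$. Let $p_0\in\mathcal P_k$ approximate $g$ within $Ck^{-m}$ on $K$. Applying (14) to $p^{[k]}-p_0$ gives

$$\|p-g\|_{L^2(K)}\le C\big(\|b_q\|_n+k^{-m}+e^{-k}\big)\le C\tau^{-m}.$$

Given the regressors, the expectation of $\|\widehat g_q-p\|^2_{L^2(K)}$ equals $1/n$ times the squared Hilbert–Schmidt norm of the restriction map from $(\mathcal P_q,\|\cdot\|_n)$ to $L^2(K)$. By Lemma 3 and (14), this map is the sum of two operators. The first, $P\mapsto P^{[k]}$, has rank at most $D_k$ and norm at most $C$. The second has norm at most $Ce^{-k}$. The expectation is therefore at most $C(D_k+ne^{-2k})/n\le C\tau^d/n$.

Thus criterion (3) is $\mathcal O_P(\tau^{-2m}+\tau^d/n)$, which is the stated rate. ■

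## References

[1] N. I. Akhiezer, "The Classical Moment Problem", Oliver & Boyd, 1965.

[2] D. W. K. Andrews, Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors, *J. Econometrics* **47** (1991), 359-377.

[3] A. Belloni, V. Chernozhukov, D. Chetverikov & K. Kato, Some new asymptotic theory for least squares series: pointwise and uniform results, *J. Econometrics* **186** (2015), 345-366.

[4] S. Boucheron, G. Lugosi & P. Massart, "Concentration Inequalities", Oxford Univ. Press, 2013.

[5] Yu. A. Brudnyi & M. I. Ganzburg, On an extremal problem for polynomials in $n$ variables, *Math. USSR Izv.* **7** (1973), 345-356.

[6] M. Bun & T. Steinke, Weighted polynomial approximations: limits for learning and pseudorandomness, arXiv:1412.2457, 2014.

[7] X. Chen & T. M. Christensen, Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions, *J. Econometrics* **188** (2015), 447-465.

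[8] M. Delecroix & C. Protopopescu, Consistency of a least squares orthonormal series estimator for a regression function, preprint.

[9] L. Györfi, M. Kohler, A. Krzyżak & H. Walk, "A Distribution-Free Theory of Nonparametric Regression", Springer, 2002.

[10] B. E. Hansen, A unified asymptotic distribution theory for parametric and non-parametric least squares, working paper, University of Wisconsin, 2014.

[11] M. Kohler, A. Krzyżak & H. Walk, Optimal global rates of convergence for nonparametric regression with unbounded data, *J. Statist. Plann. Inference* **139** (2009), 1286-1296.

[12] P. Koosis, "The Logarithmic Integral I", Cambridge Univ. Press, 1988.

[13] A. B. J. Kuijlaars & W. Van Assche, Extremal polynomials on discrete sets, *Proc. London Math. Soc.* **79** (1999), 191-221.

[14] B. Ya. Levin, "Distribution of Zeros of Entire Functions", Amer. Math. Soc., 1964.

[15] G. Lugosi & K. Zeger, Nonparametric estimation via empirical risk minimization, *IEEE Trans. Inform. Theory* **41** (1995), 677-687.

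[16] J. Mourtada, T. Vaškevičius & N. Zhivotovskiy, Distribution-free robust linear regression, arXiv:2102.12919, 2021.

[17] W. Newey, Convergence rates and asymptotic normality for series estimators, *J. Econometrics* **79** (1997), 147-168.

[18] M. Rudelson & R. Vershynin, Hanson–Wright inequality and sub-Gaussian concentration, *Electron. Commun. Probab.* **18** (2013), no. 82.

[19] C. J. Stone, Consistent nonparametric regression, *Ann. Statist.* **5** (1977), 595-620.

[20] C. J. Stone, Optimal global rates of convergence for nonparametric regression, *Ann. Statist.* **10** (1982), 1040-1053.

[21] J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* **12** (2012), 389-434.
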